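# A Poly(log log k)-Competitive Algorithm for Reordering Buffers with Submodular Batch Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the on-line management of a reordering buffer of size $k$ whose items are served in batches. The cost of a batch is a known monotone submodular function of its items, and no setup carries over between batches. For every such function we prove that there is a randomized algorithm that is $O((\log\log k)^5)$-competitive against an oblivious adversary with the same buffer size. The bound is independent of the number of colors and of the range of the costs. A lower bound of $\Omega(\log\log k)$ is known already when a batch costs its number of colors. The proof combines posterior sampling and the minimax theorem with an on-line method for shrinking a buffer. It gives no polynomial bound on the running time.

## 1 Introduction

**Problem statement and motivation.** Colored items reach a service station one at a time, and the station may hold back up to $k$ of them. In any step it can serve a set $S$ of waiting items, called a *batch*, at cost $f(S)$. Every item must eventually be served, and the goal is to minimize the total cost. An on-line algorithm chooses its batches without knowing the future items.

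When $f(S)$ is the number of colors in $S$, this is the block device problem of Adamaszek, Czumaj, Englert, and Räcke [3]. It is the batch form of the reordering buffer problem of Räcke, Sohler, and Westermann [21]. In the original form the station stays set to its last color, so later items of that color pass for free. In the batch form every batch pays in full. All our results concern the batch form.

Different colors often share part of their cost. Shipments from a depot share roads, machining jobs share tools, and polygons with different textures may share a shader. Monotone submodular functions are the usual model for such economies of scale. They include:

- the total weight of the colors in $S$, for arbitrary weights;
- the length of the subtree that connects $S$ to the root of a weighted tree;
- the total price of the tools needed by $S$, when each color needs an arbitrary set of tools;
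- nondecreasing concave functions of the volume of $S$;
- any sum of the above.

Avigdor-Elgrabli and Rabani [7] were the first to obtain a ratio of $o(\log k)$ for a reordering buffer problem. To our knowledge, all the sublogarithmic ratios published since then, in either form of the problem, require each color to have its own separate cost. We ask whether this restriction is needed.

**Our contribution.** In the batch form it is not. For every monotone submodular $f$ there is a randomized algorithm, which we call *sample and shrink* (SAS), whose expected cost on every input is $O((\log\log k)^5)$ times the optimum (Theorem 4.2). The algorithm never exceeds its buffer, and the hidden constant is absolute. Together with the lower bound of [3], this shows that the worst-case ratio for submodular costs is $(\log\log k)^{\Theta(1)}$. The theorem is an existence result: one step uses the minimax theorem, and we make no claim of computational efficiency.

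The algorithm has two stages. The *sampling stage* uses a buffer of size $O(k\log^2k)$ and is $O(\log\log k)$-competitive against the optimum with buffer size $k$. It is designed against a known input distribution. It repeatedly samples an optimal schedule from the posterior and imitates that schedule's recent batches. The sample and the true optimum are exchangeable, so what the sample misses can be charged to overlaps between batches of the true optimum. There are $O(\log k)$ relevant time scales. Arranging them in a binary tree ensures that each overlap is charged only $O(\log\log k)$ times.

The *shrinking stage* turns any on-line algorithm with a larger buffer into one with buffer size $k$. If the larger buffer has size $k\log^{O(1)}k$, only a factor of $(\log\log k)^{O(1)}$ is lost (Theorem 4.1). This stage never compares the optima for the two buffer sizes, a comparison that can cost a factor of $\log k$ [1]. Instead it maintains a distribution over sets of additionally served items, and updates it by a proportionally fair choice of batches.

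Both analyses use the same consequence of submodularity: overlaps between neighboring periods of time telescope over the time scales.

**Previous work.** In the original form of the problem, Räcke et al. [21] gave an $O(\log^2k)$ ratio for uniform costs. Englert and Westermann [17] gave $O(\log k)$ for non-uniform costs. They first compete with a smaller buffer and then compare the two optima, and Aboud [1] showed that this comparison is tight. The dual fitting argument of [7], which is our starting point, avoids the comparison and gives $O(\log k/\log\log k)$.

For uniform costs, Adamaszek et al. [2] gave a deterministic ratio of $O(\sqrt{\log k})$ and a randomized lower bound of $\Omega(\log\log k)$. The lower bound was matched in [8]. For non-uniform costs with maximum weight ratio $\gamma$, a randomized ratio of $O((\log\log k\gamma)^2)$ is known [6]. The result closest to ours is the tight $\Theta(\log\log k)$ bound for block devices [3].

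When colors share costs, the published guarantees are at least logarithmic. Metric costs were studied in [16]. Englert and Räcke [15] obtained $O(\log k+\log d)$ on trees of hop diameter $d$. Kohler and Räcke [20] obtained a ratio logarithmic in $k$ and in the aspect ratio for general metrics.

A related line of work replaces the buffer by a charge for waiting. It includes logarithmic ratios for set aggregation [13] and for service with delay [9, 23], and a ratio linear in the depth for multi-level aggregation [4]. Off-line, Bosman and Olver [11] gave a doubly logarithmic approximation for submodular joint replenishment. They too use a dyadic decomposition of time.

Several of our tools come from elsewhere. Posterior sampling is due to Thompson [22], and Bayesian analysis was combined with the minimax theorem to prove on-line guarantees in [12]. Our tree of scales resembles the shortcuts used for range queries [5]. The concave program in the shrinking stage is a Nash welfare program [14, 18], and such programs were used for on-line scheduling in [19]. Weights of the form "probability plus a small constant" come from weighted paging [10]. Giving up a $1/\log k$ fraction of the optimum's buffer follows [8].

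## 2 Preliminaries

Item $t$ arrives in step $t$, for $t=1,\dots,N$. There are finitely many colors, and the cost of a set of items depends only on their colors and multiplicities. The function $f$ is known in advance. As a function of sets of items it is monotone and submodular, and $f(\emptyset)=0$. In particular it is subadditive.

A schedule has *capacity* $c$ if at most $c$ items are pending at the end of every step. The end of the input is announced after step $N$, and the remaining items are served in a closing step $N+1$. We write $C(A)$ for the cost of a schedule $A$, and $\mathrm{OPT}_c$ for the optimal cost with capacity $c$. We abbreviate $\mathrm{OPT}_k$ to $\mathrm{OPT}$. A closing step costs at most $f(\{1,\dots,N\})\le \mathrm{OPT}$.

For every input we fix an optimal schedule of capacity $k$ and call it *the optimum*. By subadditivity, we may assume that it serves one batch per step and leaves nothing for the closing step. Its batches have at most $k+1$ items.

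To *serve* a set $S$ means to serve those of its items that are still pending, which costs at most $f(S)$. Items with $f(\{i\})=0$ can be served on arrival, so we assume there are none. Serving every item on arrival is $(k+1)$-competitive, so we assume that $k$ exceeds a suitable absolute constant. We write $\log$ for the binary logarithm.

Put $f(X\mid T)=f(X\cup T)-f(T)$, and define the *overlap* of two sets by
$$I(X,T)=f(X)+f(T)-f(X\cup T)=f(X)-f(X\mid T).$$
By submodularity, $I$ is nondecreasing in both arguments and $f(X\cap T)\le I(X,T)$.

**FACT 2.1.** *For any sets $X_1,\dots,X_n$,*
$$\sum_{j} I\Big(X_j,\bigcup_{l<j}X_l\Big)=\sum_{j} I\Big(X_j,\bigcup_{l>j}X_l\Big)=\sum_j f(X_j)-f\Big(\bigcup_jX_j\Big).$$

*Proof.* Both sums telescope. ∎

For a price $\mu>0$, define
$$f_\mu(Y)=\min_{S\subseteq Y}\big(f(S)+\mu|Y\setminus S|\big).$$
To *settle $Y$ at price $\mu$* means to serve a largest minimizer $S$. We call $f_\mu(Y)$ the *charge* for this action. The charge covers the batch, plus $\mu$ for each item left over. Clearly $f_\mu(Y)\le\mu|Y|$, and $f_\mu\le f_\nu\le f$ for $\mu\le\nu$.

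**FACT 2.2.** *The function $f_\mu$ is monotone and submodular. For disjoint $X$ and $T$,*
$$f_\mu(X)+f_\mu(T)-f_\mu(X\cup T)\le I(X,T).$$

*Proof.* For monotonicity, intersect a minimizer for the larger set with the smaller set. For submodularity, take minimizers $S_1,S_2$ for $Y_1,Y_2$, and use $S_1\cup S_2$ for $Y_1\cup Y_2$ and $S_1\cap S_2$ for $Y_1\cap Y_2$. Finally, let $S$ be a minimizer for $X\cup T$. Using $S\cap X$ for $X$ and $S\cap T$ for $T$ bounds the left-hand side by $I(S\cap X,S\cap T)\le I(X,T)$. ∎

## 3 The SAS Algorithm

**The sampling stage.** We describe this stage for an input drawn from a known distribution $\mathcal D$ with finite support. Proposition 4.1 removes the need for $\mathcal D$.

Let $D$ be the least power of two with $2^{D/2}\ge k+1$. Put $\kappa=2^{D/2}$ and $K=2D^2k$. For an integer $j$, *class* $j$ consists of the items $i$ with
$$\kappa^{j+1}<2f(\{i\})\le\kappa^{j+2}.$$
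The prices of this class are $\mu_s=2^s\kappa^j$, for $s=0,\dots,D$. We omit $j$ from the notation. The classes share a clock and are otherwise handled separately.

The clock shows $z_t$ when item $t$ arrives, with $z_1=0$. For a class and $z\ge z_t$, let $R_t(z,\ell)$ be the set of its items $i\le t$ with $z_i>z-\ell$. Define
$$\mathrm{load}_t(z)=\sum_{\text{classes}}\Big(|R_t(z,\mu_0)|+\sum_{s=0}^{D-1}\frac{f_{\mu_s}(R_t(z,2\mu_s))}{\mu_s}\Big).$$
This is a nonincreasing, right-continuous step function of $z$ that is eventually zero. Let $z_{t+1}$ be the least $z\ge z_t$ with $\mathrm{load}_t(z)\le K$. The value $z_{t+1}$ depends only on the first $t$ items. We say that item $t$ arrives, and that the optimum serves its batch of step $t$, at *time* $z_t$.

For each class, choose an offset uniformly from $[0,\mu_D)$. The *cells of level $s$* are the intervals $[a\mu_s,(a+1)\mu_s)$, for integer $a$, shifted by this offset. For an input $\sigma$ and a cell $u$, let $X_u(\sigma)$ be the set of items of the class that the optimum for $\sigma$ serves at times in $u$.

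A *range* is an interval of levels of the form $[a2^q,(a+1)2^q)\subseteq[0,D)$, with integers $a,q\ge0$. The $2D-1$ ranges form a binary tree under inclusion. Every level below $D$ belongs to $1+\log D$ ranges.

Each item has a *label*, initially $0$. In step $t$ the algorithm processes the cells of levels $0,\dots,D-1$ whose right endpoints lie in $(z_t,z_{t+1}]$. It takes them in order of right endpoint, breaking ties by increasing level. A cell $u$ of level $s$ is processed as follows.

1. For each range $[s,e)$ that starts at $s$, from longest to shortest, make a *claim*.
   - Let $v$ be the cell of level $e$ containing $u$. Let $Y$ be the set of items $i\le t$ of the class that have $z_i\in v$ and label less than $e$.
   - Draw a fresh sample $\sigma'$ from $\mathcal D$, conditioned on the first $t$ items. Put $W'=X_u(\sigma')\cap Y$.
   - Give the items of $W'$ the label $e$, and settle $W'$ at price $\mu_e$.
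2. *Clean* the cell: settle, at price $\mu_s$, the set of pending items of the class that arrived in $u$.

Since $u$ ends by time $z_{t+1}$, the set $X_u(\sigma')$ contains only items $i\le t$. These are common to $\sigma'$ and the true input.

**FACT 3.1.** *The sampling stage has capacity $K$.*

*Proof.* Consider the end of step $t$, put $z=z_{t+1}$, and fix a class. At most $|R_t(z,\mu_0)|$ of its items arrived in the level-$0$ cell containing $z$.

For any other pending item, let $u$ be the largest processed cell containing its arrival time, and let $s$ be the level of $u$. Cleaning at level $D-1$ serves everything, because $\mu_{D-1}\ge f(\{i\})$ throughout the class. So $s<D-1$, and $u$ is the left half of the level-$(s+1)$ cell containing $z$. There is at most one such $u$ per level. Its items belong to $R_t(z,2\mu_s)$, so cleaning left at most $f_{\mu_s}(R_t(z,2\mu_s))/\mu_s$ of them. In total, at most $\mathrm{load}_t(z)\le K$ items are pending. ∎

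**The shrinking stage.** This stage starts from any on-line algorithm BASE, of any capacity $K\ge k$. Put $r=\lceil k/\log k\rceil$ and $h=k-r$. We add a sequence of *layers* to BASE, each with its own random bits.

A layer has an integer parameter $\Delta$ with $r<\Delta\le K$. It observes the schedule produced by BASE and the earlier layers. Let $U_t$ be the set pending in that schedule at the end of step $t$. The layer assumes that $|U_t|\le h+\Delta$, and it lowers this bound by $m=\lfloor\Delta/12\rfloor$. The first layer has $\Delta=K$, and each later layer replaces $\Delta$ by $\Delta-m$. We stop when the parameter is at most $r$.

The layer's *configuration* is the set $M\subseteq U_t$ of items in $U_t$ that it has served. The layer keeps the distribution $\pi$ of its configuration explicitly, starting from $M=\emptyset$. The *weight* of $i\in U_t$ is
$$w_i=\Pr_{M\sim\pi}[i\in M]+m/K.$$

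In step $t$, every configuration is first intersected with $U_t$. The step is *critical* if $|U_t|>h+\Delta/2$. In a critical step the layer makes *moves* until every configuration of positive probability has at least $m$ items. A move is defined as follows.

1. Let $M$ be a smallest configuration with $\pi(M)>0$, and put $V=U_t\setminus M$.
2. Choose rates $x_S\ge0$, for the sets $S\subseteq V$ with $1\le|S|\le m$, that maximize
$$\sum_{i\in V}w_i\ln y_i-\sum_Sf(S)x_S,\qquad\text{where } y_i=\sum_{S\ni i}x_S .$$
3. Let $\eta$ be the largest number such that $\eta\sum_Sx_S\le\pi(M)$ and $\eta y_i\le w_i$ for all $i\in V$. This is the *duration* of the move.
4. For each $S$, transfer probability $\eta x_S$ from $M$ to $M\cup S$. If the actual configuration is $M$, serve at most one set, choosing $S$ with probability $\eta x_S/\pi(M)$.

The distribution $\pi$ and the durations are determined by the sequence $(U_t)$. Given that sequence, the actual configuration always has distribution $\pi$. Let $\Gamma$ denote the total duration of the layer's moves.

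**FACT 3.2.** *Each step has finitely many moves, and the new schedule has capacity $h+\Delta-m$. Given $(U_t)$, the layer adds at most $3m\Gamma$ to the expected cost. In every move,*
$$\sum_{i\in S}\frac{w_i}{y_i}\le f(S)\qquad\text{for all } S\subseteq V \text{ with } |S|\le m. \tag{3.1}$$

*Proof.* All costs $f(S)$ in the concave program are positive, so it has a maximizer, and there every $y_i$ is positive. The optimality conditions give (3.1), with equality when $x_S>0$. Multiplying by $x_S$ and summing gives $\sum_Sf(S)x_S=\sum_{i\in V}w_i$. Every configuration has fewer than $2m$ items and $|U_t|\le K$, so this sum is at most $3m$. Hence a move costs at most $3m\eta$ in expectation.

Each move either doubles a weight or reduces $\pi(M)$ to zero. Weights do not decrease, and they lie in $[m/K,1+m/K]$. Probability passes only to larger sets, so a smallest configuration, once emptied, is not refilled in that step. Thus the moves terminate.

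After a critical step, at most $|U_t|-m\le h+\Delta-m$ items are pending. After any other step, at most $h+\Delta/2\le h+\Delta-m$ are pending. ∎

## 4 Competitive Analysis

We begin with the sampling stage. Let $\mathrm{OPT}^j$ be the total cost of the optimum's batches after they are restricted to class $j$. Let $H^j(z)$ be the set of items of class $j$ that arrive before time $z$ and that the optimum serves at time $z$ or later. Put
$$d_j=\int|H^j(z)|\,dz,\qquad Z=z_{N+1}.$$
For $z\in(z_t,z_{t+1}]$, the sets $H^j(z)$ partition the items that the optimum holds after step $t$. Outside $(0,Z]$ they are empty. Therefore $\sum_jd_j\le kZ$.

**LEMMA 4.1.** *We have $\sum_j\mathrm{OPT}^j\le3\,\mathrm{OPT}$ and $D\sum_jd_j\le8\,\mathrm{OPT}$.*

*Proof.* Let $B$ be a batch of the optimum, and let $j$ be its highest class. Its parts in classes $j$ and $j-1$ cost at most $f(B)$ each. Every other item has singleton cost at most $f(B)/\kappa$, and $|B|\le\kappa$. This proves the first inequality.

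For $z\in(z_t,z_{t+1})$ we have $\mathrm{load}_t(z)>K$. We integrate this inequality over $(0,Z)$. An item $i$ contributes at most $\mu_0\le2f(\{i\})/\kappa$ to the integral of the first term of the load. These contributions add up to at most $2\,\mathrm{OPT}$.

An item of $R_t(z,2\mu_s)$ either belongs to $H^j(z)$ or was served by the optimum at a time in $(z-2\mu_s,z]$. So the term of class $j$ and level $s$ has integral at most $d_j+2\,\mathrm{OPT}^j$. Altogether,
$$2D^2kZ=KZ\le(6D+2)\,\mathrm{OPT}+DkZ.$$
Hence $DkZ\le8\,\mathrm{OPT}$. ∎

The next lemma bounds the cost of a wrong guess. In its application, $X'$ is what the sampled optimum serves in a cell and $X$ is what the true optimum serves there. The set $T$ is what the true optimum serves shortly before, or shortly after, that cell.

**LEMMA 4.2.** *Let $X$ and $T$ be disjoint, let $X'$ be the disjoint union of $B_1,\dots,B_n$, and let $\mu\le\nu$. Then*
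$$f_\nu(X'\cap T)\le I(X,T)+\mu|X'\setminus X|+\sum_l\big(f_\nu(B_l)-f_\mu(B_l)\big).$$

*Proof.* The left-hand side equals $f_\nu(X'\cap T\mid X)$ plus the overlap of $X$ and $X'\cap T$ under $f_\nu$. By Fact 2.2 that overlap is at most $I(X,T)$. The first term is at most $\sum_lf_\nu(B_l\mid X)$. For any set $B$,
$$f_\nu(B\mid X)\le f_\nu(B)-f_\nu(B\cap X)\le f_\nu(B)-f_\mu(B\cap X)\le f_\nu(B)-f_\mu(B)+\mu|B\setminus X|.$$
Summing over $B_1,\dots,B_n$ gives the lemma. ∎

**LEMMA 4.3.** *On an input drawn from $\mathcal D$, the sampling stage has expected cost $O(\log\log k)\cdot\mathbb E[\mathrm{OPT}]$.*

*Proof.* Fix a class $j$, and restrict all sets and batches to it. Let $\sigma$ be the true input. We write $X_u$ and $H$ for the sets belonging to $\sigma$, and use primes for those belonging to a sample $\sigma'$.

For a claim at a cell $u$, put $W=X_u\cap Y$. Call $W\setminus W'$ its *missed set*. Condition on the input so far, the offsets, and the earlier samples. This determines $Y$. Under this conditioning, $\sigma$ and $\sigma'$ are independent and identically distributed. We may therefore exchange them in the expectation of any quantity attached to the claim.

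For a range $[s,e)$, define
$$\psi(s,e)=\mathbb E\sum f_{\mu_e}(W\setminus W'),$$
where the sum is over the claims of that range. Let $\Psi$ be the sum of $\psi$ over all ranges, and let $\Phi$ be the expected total charge of the claims. The offset is uniform and independent of the input, so for every level $s\le D$,
$$\mathbb E\sum_{b}\mu_s|H(b)|=\mathbb E[d_j], \tag{4.1}$$
where $b$ runs over the endpoints of the cells of level $s$.

*Part 1: the claims.* By exchangeability, a claim has expected charge $\mathbb E f_{\mu_e}(W)$. For the root range $[0,D)$, these charges add up to at most $\mathbb E[\mathrm{OPT}^j]$, because $W\subseteq X_u$.

Now let $[s,e)$ have parent $[\bar s,\bar e)$, and consider an item $i\in W$ in a claim of $[s,e)$ at a cell $u$. The optimum serves $i$ in some cell $\bar u\subseteq u$ of level $\bar s$. The parent's claim at $\bar u$ was made earlier, and $i$ had already arrived by then. The level-$\bar e$ cell containing $\bar u$ also contains $v$, and the label of $i$ is still below $e\le\bar e$. So $i$ belonged to the missed set of that earlier claim.

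Since $f_{\mu_e}\le f_{\mu_{\bar e}}$, subadditivity shows that the claims of $[s,e)$ have expected total charge at most $\psi(\bar s,\bar e)$. A range has at most two children, so
$$\Phi\le\mathbb E[\mathrm{OPT}^j]+2\Psi .$$

*Part 2: the cleaning.* Consider an item that is pending when its arrival cell $u=[a,b)$ of level $s$ is cleaned.

If its label is some $e>s$, then it was left over by a claim, which was charged $\mu_e$ for it. Since $\sum_{s<e}\mu_s<\mu_e$, all such items together add at most $\Phi$ to the expected charge of cleaning.

Otherwise the item belongs to $Y\setminus W'$ in the claim of $[s,s+1)$ at $u$. It is then either in the missed set of that claim or in $H(b)$. By (4.1), the expected total charge of cleaning is at most
$$\Phi+\Psi+D\,\mathbb E[d_j].$$

*Part 3: the missed sets.* Consider a claim of $[s,e)$ at $u=[a,b)$, and let $c$ be the right endpoint of $v$. By exchangeability it suffices to bound $f_{\mu_e}(W'\setminus W)$.

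Let $T^-$ and $T^+$ be the sets that the true optimum serves in $v$ before and after $u$, respectively. An item of $W'\setminus W$ arrived in $v$ and does not belong to $X_u$. It therefore belongs to $T^-\cup T^+\cup H(c)$.

Also, $X'_u\setminus X_u\subseteq H'(a)\cup H(b)$. Indeed, an item of this difference that arrived before $u$ is in $H'(a)$, and one that arrived in $u$ is in $H(b)$. Applying Lemma 4.2 to $T^-$ and to $T^+$ gives
$$
\begin{aligned}
f_{\mu_e}(W'\setminus W)\le{}&\mu_e|W'\cap H(c)|+I(X_u,T^-)+I(X_u,T^+)\\
&+2\mu_s\big(|H'(a)|+|H(b)|\big)+2\sum_{B'}\big(f_{\mu_e}(B')-f_{\mu_s}(B')\big),
\end{aligned}
$$
where $B'$ runs over the batches that the sampled optimum serves in $u$. In expectation, $H'$ and $B'$ may be replaced by their counterparts for $\sigma$.

We now sum over the claims of $[s,e)$. Their sets $W'$ are disjoint, because a claimed item receives label $e$. So by (4.1) the first term contributes at most $\mathbb E[d_j]$. The terms with $\mu_s$ contribute at most $4\,\mathbb E[d_j]$.

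Put $F_s=\sum_uf(X_u)$, summed over all cells of level $s$. Fact 2.1, applied within each cell $v$, shows that the overlaps contribute at most $2(F_s-F_e)$. Thus
$$\psi(s,e)\le\mathbb E\Big[5d_j+2(F_s-F_e)+2\sum_B\big(f_{\mu_e}(B)-f_{\mu_s}(B)\big)\Big],$$
where $B$ runs over the batches of the optimum.

The ranges of any one length partition $[0,D)$. Over such a partition, each of the last two terms telescopes to at most $2\,\mathrm{OPT}^j$. There are $1+\log D$ lengths, so
$$\Psi\le10D\,\mathbb E[d_j]+4(1+\log D)\,\mathbb E[\mathrm{OPT}^j].$$

The three parts bound the expected charge of class $j$ by
$$2\,\mathbb E[\mathrm{OPT}^j]+5\Psi+D\,\mathbb E[d_j]\le O(\log D)\,\mathbb E[\mathrm{OPT}^j]+51D\,\mathbb E[d_j].$$
Sum over $j$, apply Lemma 4.1, and add $\mathbb E[\mathrm{OPT}]$ for the closing step. Since $D=O(\log k)$, the lemma follows. ∎

**PROPOSITION 4.1.** *There is a randomized on-line algorithm of capacity $O(k\log^2k)$ whose expected cost on every input is $O(\log\log k)\cdot\mathrm{OPT}$.*

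*Proof.* Let $\rho$ be the factor in Lemma 4.3, which does not depend on $\mathcal D$. Fix $n$ and consider the following finite zero-sum game. One player picks an input of length at most $n$. The other picks a deterministic on-line algorithm of capacity $K=2D^2k$ for such inputs. The payoff is the algorithm's cost minus $\rho\,\mathrm{OPT}$.

For every input distribution, Fact 3.1 and Lemma 4.3 give a randomized response with nonpositive expected payoff. Hence there is also a deterministic one. By the minimax theorem, some distribution over deterministic algorithms has nonpositive expected payoff on every input of length at most $n$. We extend these algorithms to longer inputs by serving everything after step $n$.

A deterministic algorithm makes one of finitely many choices at each of countably many input prefixes. The algorithms of capacity $K$ therefore form a compact metrizable space, on which the cost of a fixed input is continuous. As $n\to\infty$, our distributions have a weakly convergent subsequence. Its limit has the required guarantee on every input. ∎

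We turn to the shrinking stage. It is compared with a schedule of capacity $h=k-r$, so we first show that a cheap such schedule exists.

**LEMMA 4.4.** $\mathrm{OPT}_h=O(\log\log k)\cdot\mathrm{OPT}$.

*Proof.* For a batch $B$ of the optimum and a size $2^a\le|B|$, call the first $2^a$ items of $B$ a *prefix*. The prefix is *active* in step $t$ if the number of items of $B$ pending in the optimum at the end of that step lies in $[2^a,2^{a+1})$. These steps form an interval. We add batches to the optimum by selecting some prefixes and serving each one in its first active step.

Select all prefixes of size at least $r$. A batch has $O(\log\log k)$ of them, so they cost $O(\log\log k)\cdot\mathrm{OPT}$.

Put $q=\lfloor h/(6r)\rfloor=\Theta(\log k)$. Fix a size below $r$, and let $n_t$ be the number of prefixes of that size active in step $t$. We want to select at least $\lfloor n_t/q\rfloor$ of them for every $t$. Taking each prefix to extent $1/q$ is a fractional solution of cost at most $\mathrm{OPT}/q$. Interval matrices are totally unimodular, so there is an integral solution of no greater cost. Over all sizes below $r$, these selections cost $O(\mathrm{OPT})$.

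Suppose the optimum holds more than $h$ items after step $t$. The active prefixes are disjoint, and their total size exceeds $h/2$. Rounding down loses less than one prefix of each size below $r$, hence fewer than $2r$ items. So the selected active prefixes contain at least $h/(2q)-2r\ge r$ items. The new schedule therefore has capacity $k-r$. ∎

It remains to bound the duration of a layer. While the layer is moving, many items of $U_t$ have already been served by the optimal schedule of capacity $h$. We group these items into pieces of small total cost. Inequality (3.1) then forces the weights in a cheap piece to grow quickly, and the weights are bounded.

**LEMMA 4.5.** *Fix the input and the random bits of BASE and of the earlier layers. Let $A$ be the schedule of BASE. The expected cost added by the next layer is*
$$O\big(\log^3(K/r)\big)\cdot\big(\mathrm{OPT}_h+C(A)\big).$$

*Proof.* Let $A^*$ be an optimal schedule of capacity $h$. We may assume $\Gamma>0$. Lay the moves end to end on $[0,\Gamma)$, so that those of step $t$ occupy $[\tau_t,\tau_{t+1})$ and $\tau_{N+1}=\Gamma$. In this proof, time refers to this axis. Place the batches that $A^*$ and $A$ serve in step $t$ at time $\tau_t$. Let $a_i$ and $b_i$ be the times at which $A^*$ and $A$, respectively, serve item $i$.

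At a time $\tau$ in step $t$, call $i$ *overdue* if $i\in U_t$ and $A^*$ has served $i$ by the end of step $t$. Moves occur only in critical steps, so more than $\Delta/2$ items are overdue at every time.

An overdue item has $\tau\in[a_i,b_i)$. Moreover, any item with $\tau\in[a_i,b_i)$ is pending in $A$ after step $t$. Consider only items with $a_i<b_i$, and put $\ell_i=b_i-a_i$. Then
$$\sum_i\ell_i\le K\Gamma. \tag{4.2}$$

*Part 1: the pieces.* Let $P$ be the least power of two with $P\ge56K/\Delta$. We use half-open dyadic intervals of all lengths $2^s$, $s\in\mathbb Z$, shifted by a common offset.

Let $\lambda_i$ be the largest such length that is at most $P\ell_i$. Call $i$ *cut* if $a_i$ and $b_i$ lie in different dyadic intervals of length $\lambda_i$. For an offset uniform in $[0,\max_i\lambda_i)$, this has probability $\ell_i/\lambda_i\le2/P$. By (4.2) we can fix an offset for which the cut items have $\sum\ell_i\le2K\Gamma/P$.

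For a dyadic interval $J$, the *piece* $G_J$ consists of the uncut items $i$ such that $J$ is a maximal dyadic subinterval of $(a_i,b_i)$ and $|J|\ge\ell_i/P$. The intervals of an uncut item are disjoint. They cover $[a_i,b_i)$ except for a set of length at most $4\ell_i/P$.

Let $X(J)$ be the union of the batches of $A^*$ and $A$ placed in $J$, and put $F_s=\sum_{|J|=2^s}f(X(J))$. By subadditivity, $F_s$ is nonincreasing in $s$ and lies between $0$ and $\mathrm{OPT}_h+C(A)$. Put $g=2\log P$.

Let $i\in G_J$, with $|J|=2^s$. By maximality of $J$, its sibling $J'$ contains one of $a_i,b_i$. The other lies on the opposite side of $J$. Both lie in one dyadic interval of length $2^{s+g}$, because $i$ is uncut and $\lambda_i\le P^2|J|$.

Let $T^-$ and $T^+$ be the unions of the batches placed in this longer interval before and after $J'$. We have shown that $G_J\subseteq X(J')\cap(T^-\cup T^+)$. Consequently
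$$f(G_J)\le I(X(J'),T^-)+I(X(J'),T^+).$$
By Fact 2.1, the pieces with $|J|=2^s$ cost at most $2(F_s-F_{s+g})$ in total. Summing over $s$ gives
$$\sum_Jf(G_J)\le2g\big(\mathrm{OPT}_h+C(A)\big). \tag{4.3}$$

*Part 2: a single piece.* For a time $\tau\in J$ in step $t$, put $G_J(\tau)=G_J\cap U_t$. All items of $G_J$ have already arrived when $J$ begins, so $G_J(\tau)$ only shrinks during $J$.

Call a nonempty piece *live* at $\tau\in J$ if $|G_J(\tau)|\ge|G_J|/P$. Call a live piece *exposed* if at least half of $G_J(\tau)$ lies outside the configuration $M$ being moved at $\tau$. The live period splits into at most $1+\log P$ *phases*. In each phase, $n/2<|G_J(\tau)|\le n$ for some fixed $n$.

Suppose the piece is exposed at $\tau$, and let $E=G_J(\tau)\setminus M$. Splitting $E$ into sets of size at most $m$ and applying (3.1) gives
$$\sum_{i\in E}\frac{w_i}{y_i}\le\lceil|E|/m\rceil\, f(G_J),$$
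where $w_i$ is the weight at the start of the move. By the Cauchy–Schwarz inequality,
$$\sum_{i\in E}\frac{y_i}{w_i}\ge\frac{|E|^2}{\lceil|E|/m\rceil f(G_J)}\ge\frac{|E|\min\{|E|,m\}}{2f(G_J)}\ge\frac{n\min\{|G_J(\tau)|,m\}}{16f(G_J)} .$$

Interpolate the weights linearly during each move. The weight of $i$ grows at rate $y_i$ and at most doubles, so its natural logarithm grows at rate at least $y_i/(2w_i)$. At most $n$ items take part in a phase, and the logarithm of each weight grows by at most $\ln(1+K/m)$ in total. Summing over the phases,
$$\int_{\tau:\ G_J\text{ exposed}}\min\{|G_J(\tau)|,m\}\,d\tau\le32(1+\log P)\ln(1+K/m)\,f(G_J). \tag{4.4}$$

*Part 3: all the pieces.* Call an overdue item *lost* at time $\tau$ if it belongs to no piece that is live at $\tau$. The integral of the number of lost items has three contributions:

- Cut items contribute at most $2K\Gamma/P$.
- The uncovered parts of the intervals $[a_i,b_i)$ contribute at most $4K\Gamma/P$.
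- Pieces that are no longer live contribute at most $\sum_J|J||G_J|/P\le K\Gamma/P$.

The total is at most $7K\Gamma/P\le\Delta\Gamma/8$. Hence, on a set of times of measure at least $\Gamma/2$, at most $\Delta/4$ items are lost.

At such a time, the sets $G_J(\tau)$ of the live pieces are disjoint and contain at least $\Delta/4\ge3m$ items. Those that are not exposed contain at most $2|M|\le2m$ items. So the sum of $\min\{|G_J(\tau)|,m\}$ over the exposed pieces is at least $m$.

Integrating, and using (4.4) and (4.3),
$$\frac{m\Gamma}{2}\le64g(1+\log P)\ln(1+K/m)\big(\mathrm{OPT}_h+C(A)\big).$$
Since $\Delta>r$, both $P$ and $K/m$ are $O(K/r)$. The lemma now follows from Fact 3.2. ∎

**THEOREM 4.1.** *Let $f$ be a monotone submodular batch cost and let $K\ge k$. Suppose some on-line algorithm of capacity $K$ has expected cost at most $\rho\cdot\mathrm{OPT}_k$ on every input. Then there is a randomized on-line algorithm of capacity $k$ whose expected cost on every input is*
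$$O\Big((\rho+\log\log k)\log^4\frac{K\log k}{k}\Big)\cdot\mathrm{OPT}_k .$$

*Proof.* Apply the shrinking stage to the given algorithm. Each layer multiplies $\Delta$ by at most $12/13$, so there are $O(\log(K/r))$ layers. By Fact 3.2 the final capacity is at most $h+r=k$.

The bound of Lemma 4.5 involves the cost of BASE but not the costs of the earlier layers. So the expected costs of the layers add up to
$$O\big(\log^4(K/r)\big)\cdot(\mathrm{OPT}_h+\rho\,\mathrm{OPT}).$$
Lemma 4.4 and $r\ge k/\log k$ complete the proof. ∎

SAS is the shrinking stage applied to the algorithm of Proposition 4.1.

**THEOREM 4.2.** *For every monotone submodular batch cost, known in advance, SAS has capacity $k$ and is $O((\log\log k)^5)$-competitive against an oblivious adversary.*

*Proof.* Apply Theorem 4.1 with $K=O(k\log^2k)$ and $\rho=O(\log\log k)$. ∎
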